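# A SHORT PROOF OF A CORRECTED ASYMPTOTIC REPRESENTATION FOR SINGLE-INDEX CONDITIONAL DENSITY ESTIMATION WITH DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional density of $Y$ given a $d$-vector $X$ can be approximated by that of $Y$ given $\theta^TX$, with the orientation $\theta$ estimated by maximising a kernel likelihood. Rosemarin (2012) derived an asymptotic representation for this estimator from degenerate U-statistics. We give a short proof that replaces the observations one at a time by independent copies. It uses neither U-statistics nor the Hessian of the kernel likelihood. The original statement needs correction: the likelihood must be weighted, the variance changes, and a further remainder matters when the bandwidths are very unequal. We prove the corrected representation for bounded stationary data, under smoothness and identifiability conditions and a mild condition on near ties. The data may be absolutely regular at the polynomial rate originally assumed for strong mixing, or strongly mixing at a faster rate depending on $d$. Strong mixing at the original rate alone is not covered.

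## 1 Introduction

Kernel estimates of a conditional density deteriorate quickly as explanatory variables are added. One remedy is to condition on a single projection $\theta^TX$ chosen from the data. Delecroix, Härdle and Hristache (2003) used a kernel likelihood to choose the projection in single-index regression. Hall and Yao (2005) studied the best single-index approximation of a conditional distribution function, and Fan, Peng, Yao and Zhang (2009) that of a conditional density.

Rosemarin (2012) considered the kernel likelihood estimator $\widehat\theta$ of the optimal orientation $\theta_0$ for strongly mixing data. For bandwidths $h_y,h_x$ and a kernel of order $p$, the main result of that paper (its Theorem 2) is

$$\widehat\theta-\theta_0=n^{-1/2}W_n+O_p\big((n^{2-\delta}h_yh_x^3)^{-1/2}\big)+O(h_y^p+h_x^p),\tag{1}$$

where $W_n$ is asymptotically normal and $\delta>0$ is arbitrarily small. The proof, the only one we know of, reduces (1) to six assertions about the estimated score and Hessian. One of them is written out, using degenerate U-statistics of orders two and three and a moment inequality of Gao and King (2004). The present paper differs in two respects.

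First, our proof rests on one telescoping sum. We subtract from the estimated score its linear part and exchange the observations, one at a time, for independent copies. Each exchange has a small, centred effect. Two exchanges interact only when the projected points are close. A martingale bound therefore controls the whole nonlinear remainder, uniformly in $\theta$, and the uniformity makes the estimated Hessian unnecessary. The factor $n^{\delta/2}$ in (1) becomes $(\ln n)^{3/2}$.

Second, we correct the statement. Read literally, its hypotheses contradict one another (Section 2). Once this is repaired by weighting the likelihood, the variance of $W_n$ must be changed and a remainder $(nh_yh_x)^{-1}$ must be added. The latter is already contained in (1) when $h_x=O(h_y)$. Section 4 shows that both changes are necessary.

We assume bounded data, smooth densities and a mild condition on near ties, all of which the original argument also uses. We fall short of the printed mixing hypothesis. We need either absolute regularity at the printed rate, or strong mixing at a faster polynomial rate depending on $d$. Geometric strong mixing is thus included. Section 3 explains why the original proof does not reach the remaining case either.

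The replacement device is Lindeberg's (see Chatterjee 2006). Controlling a statistic through the effect of single observations is the idea of Efron and Stein (1981) and McDiarmid (1989). For independent data it was applied to kernel density functionals by Singh and Póczos (2014), and to semiparametric estimators by Chen, Syrgkanis and Austern (2022). Our maximal inequality combines blocking with the supermartingale of Freedman (1975), and measures dependence by Lipschitz test functions as in Dedecker and Prieur (2005).

Section 2 defines the estimator, Section 3 gives the assumptions and results, and Section 4 contains three examples. Appendix A proves the theorems and Appendix B proves the lemmas they use.

## 2 Model and Estimation

Let $Z_i=(Y_i,X_i)$, $i\ge1$, be strictly stationary, each with the law $P$ of $Z=(Y,X)\in\mathbb R^{1+d}$. Let $\Theta=\{\theta:\|\theta\|=1,\ \theta_1\ge c\}$ for some $c>0$. Fix a compact set $\mathbb S$ and a bounded measurable weight $w\ge0$ that vanishes outside $\mathbb S$, with $Ew(Z)=1$. The target $\theta_0$ maximises over $\Theta$ the criterion

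$$\ell(\theta)=E\{w(Z)\log f_{Y|\theta^TX}(Y|\theta^TX)\}.$$

Rosemarin's criterion is the case $w=\mathbf 1_{\mathbb S}/P(\mathbb S)$.

The leave-one-out kernel estimates at the $i$th observation are

$$\widehat f^{-i}_{Y,\theta^TX}=\frac1{(n-1)h_yh_x}\sum_{j\ne i}K\Big(\frac{Y_j-Y_i}{h_y}\Big)K\Big(\frac{\theta^T(X_j-X_i)}{h_x}\Big),$$

$$\widehat f^{-i}_{\theta^TX}=\frac1{(n-1)h_x}\sum_{j\ne i}K\Big(\frac{\theta^T(X_j-X_i)}{h_x}\Big).$$

Let $I_i^\theta$ indicate that both exceed a positive threshold $a_n\to0$, and put $\widehat\rho_i^\theta=I_i^\theta\sum_jw(Z_j)/\sum_jw(Z_j)I_j^\theta$. The estimator $\widehat\theta$ is a global maximiser over $\Theta$ of

$$\mathcal L(\theta)=\frac1n\sum_{i=1}^nw(Z_i)\,\widehat\rho_i^\theta\,\log\frac{\widehat f^{-i}_{Y,\theta^TX}}{\widehat f^{-i}_{\theta^TX}}.\tag{2}$$

Rosemarin omits the weight by adopting the convention that every observation lies in $\mathbb S$, so that $w(Z)=1$. Condition (A4) of that paper, however, requires $f_{Y,\theta^TX}$ to be positive on a neighbourhood of the projection of $\mathbb S$. This forces $Y$ to exceed, with positive probability, the largest $y$-coordinate in $\mathbb S$. Under the convention the theorem is therefore vacuous, so we keep the weight.

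## 3 Asymptotic Results

We write $\nabla$ for differentiation with respect to $\theta$. For $z=(y,x)$ put

$$\psi_\theta(z)=w(z)\log f_{Y|\theta^TX}(y|\theta^Tx)+E\{w(Z)\mid Y=y,\theta^TX=\theta^Tx\}-E\{w(Z)\mid\theta^TX=\theta^Tx\}.$$

The last two terms are the usual adjustment for estimated densities (Newey 1994). Let $\Omega=-\nabla^2\ell(\theta_0)$, and let $\Omega^-$ be its inverse on $\theta_0^\perp$, extended by zero. Define

$$\Sigma=\lim_{n\to\infty}\operatorname{Var}\Big\{n^{-1/2}\sum_{i=1}^n\nabla\psi_{\theta_0}(Z_i)\Big\}.$$

Denote the strong mixing and absolute regularity coefficients by $\alpha_t$ and $\beta_t$. We assume the following.

**(B1)** $Z$ is bounded. For some $\eta>3$, either (i) $\beta_t=O(t^{-\eta})$, or (ii) $\alpha_t=O(t^{-30(d+2)(\eta+1)})$.

**(B2)** $K$ is a symmetric kernel of order $p\in\{2,4\}$, supported in $[-1,1]$, with $\int K=1$ and a bounded second derivative.

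**(B3)** $h_y,h_x\to0$ and $\ln n/(n^\phi h_yh_x)\to0$, where $\phi=(\eta-3)/(\eta+1)$.

**(B4)** For $G\in\{1,X,XX^T\}$, the function $f_{Y,\theta^TX}(y,t)E(G\mid Y=y,\theta^TX=t)$ has $p+2$ derivatives in $(y,t)\in\mathbb R^2$. With $w(Z)G$ in place of $G$ it has two. These functions and derivatives are jointly continuous in $(\theta,y,t)$ for $\theta$ near $\Theta$. Also $f_{Y,\theta^TX}(y,\theta^Tx)>0$ on $\Theta\times\mathbb S$.

**(B5)** For some $j^*$, the density of $(Y_1,\theta^TX_1,Y_j,\theta^TX_j)$ is bounded uniformly in $\theta\in\Theta$ and $j>j^*$. For $2\le j\le j^*$, the density of $\theta^T(X_j-X_1)$ is bounded uniformly in $\theta$.

**(B6)** The maximiser $\theta_0$ is unique and interior to $\Theta$, and $\Omega$ is positive definite on $\theta_0^\perp$.

Condition (B3) is the first part of Rosemarin's (A3). Boundedness of $Z$, the global form of the density conditions and the requirements involving $w$ are supplied there by the convention on $\mathbb S$, while continuity in $\theta$ is left implicit. We do not need the further bandwidth conditions (A5) and (A8), or a third derivative of $K$. Two requirements go beyond the printed ones.

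The first is the second sentence of (B5), which limits near ties at short lags. The resulting bound $P\{|\theta^T(X_j-X_1)|\le h_x\}=O(h_x)$ is used tacitly in Rosemarin's display (20). The condition allows $X_t=(Y_{t-1},\dots,Y_{t-d})$ whenever $Y_t$ has a bounded conditional density given its past, because $\theta_1\ge c$. If it is dropped, our proof gives Theorem 2 with $(nh_yh_x^2)^{-1}$ in place of $(nh_yh_x)^{-1}$.

The second is (B1), where the printed hypothesis is only $\alpha_t=O(t^{-\eta})$. Rosemarin's Lemma 6 covers $\Theta\times\mathbb S_X$, with $\mathbb S_X$ the $x$-projection of $\mathbb S$, by $O(r^{-2})$ balls of radius $r$. That set has dimension $2d-1$, and with the correct count the argument also requires a mixing rate depending on $d$. We have not optimised the exponent in (ii).

**Theorem 1** *Under (B1)–(B6), $\widehat\theta\to_p\theta_0$.*

**Theorem 2** *Under (B1)–(B6),*

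$$\widehat\theta-\theta_0=n^{-1/2}W_n+O_p\bigg(\frac{(\ln n)^{3/2}}{(n^2h_yh_x^3)^{1/2}}+\frac1{nh_yh_x}\bigg)+O(h_y^p+h_x^p),$$

*where the last term is non-random and*

$$W_n=\Omega^-n^{-1/2}\sum_{i=1}^n\nabla\psi_{\theta_0}(Z_i)+o_p(1)\ \to_d\ N(0,\Omega^-\Sigma\Omega^-).$$

Since $(nh_yh_x)^{-1}=(h_x/h_y)^{1/2}(n^2h_yh_x^3)^{-1/2}$, Theorem 2 gives (1) whenever $h_x=O(n^\delta h_y)$. This includes the equal bandwidths that Rosemarin recommends. If one formally sets $w=1$, the last two terms of $\psi_\theta$ cancel. If in addition the scores are serially uncorrelated, $\Omega^-\Sigma\Omega^-$ is the printed variance.

## 4 Examples

The proofs of the theorems do not use this section.

**Example 1. The conditions can be met.** Let $X$ have a smooth spherically symmetric density, positive exactly on the open unit ball. Let $g$ be a smooth density, positive exactly on $(-1,1)$. Let $a\not\equiv0$ be smooth and supported in $[-1/4,1/4]$, with $|a|<1$ and $\int ag=0$. For an interior point $\theta_0$ of $\Theta$, give $Y$ the conditional density $g(y)\{1+a(y)\theta_0^TX\}$.

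Take $w\propto w_1(y)w_2(x)$ with smooth bump functions $w_1,w_2$. Here $w_1$ equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$, and $w_2$ is supported in a small closed ball $B$ inside the open unit ball. By symmetry,

$$f_{Y|\theta^TX}(y|t)=g(y)\{1+a(y)(\theta^T\theta_0)t\}.$$

Thus $\ell(\theta_0)-\ell(\theta)$ is a $w_2$-weighted mean of Kullback–Leibler divergences. By Pinsker's inequality it is at least a positive multiple of $1-(\theta^T\theta_0)^2$. This gives (B6), and independent observations also satisfy (B1), (B4) and (B5).

**Example 2. The variance must be changed.** In Example 1, take a unit vector $e\perp\theta_0$ and put $s=e^T\Omega^-\nabla\psi_{\theta_0}$. Given $(Y,\theta_0^TX)$, the last two terms of $\psi_\theta$ contribute an affine function of $X$ to $s$, while the first does not. Hence $\sigma^2=Es(Z)^2>0$.

For small $\lambda\ge0$, consider the stationary Markov chain with transition density $1+\lambda s(z)s(z')$ with respect to $P$. Its $l$-step density is $1+\lambda^l\sigma^{2l-2}s(z)s(z')$, so (B1)(i) and (B5) hold. With $p=4$ and $h_y=h_x=n^{-1/5}$, Theorem 2 gives

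$$\sqrt n\,e^T(\widehat\theta-\theta_0)\to_dN\Big(0,\ \sigma^2\,\frac{1+\lambda\sigma^2}{1-\lambda\sigma^2}\Big).$$

The printed variance depends only on $P$, so it cannot be correct for all $\lambda$.

**Example 3. The extra remainder is needed.** Take independent observations from Example 1, with $p=4$, $h_x=n^{-1/8}$ and $h_y=n^{-1/2}$. These bandwidths meet all the printed conditions, and (1) would give the rate $n^{-1/2}$.

Write $f=f_{Y,\theta^TX}(y,\theta^Tx)$ and $\kappa=(\int K^2)^2$. In the proof of assertion (a) in Appendix A, keep one more term in each of the two Taylor expansions. Up to smaller order, the new terms are $-\kappa\nabla f/(2nh_yh_xf^2)$ and $\kappa\nabla f/(nh_yh_xf^2)$. The last term of assertion (b) is absent because $j^*=1$. The proof of Theorem 2 then gives

$$n^{3/8}(\widehat\theta-\theta_0)\to_p\tfrac12\kappa\,\Omega^-E(w\nabla f/f^2)\big|_{\theta=\theta_0}.$$

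For $e\perp\theta_0$ and $t=\theta_0^Tx$,

$$\frac{e^T\nabla f}f=e^Tx\,\Big\{(\log f_{\theta_0^TX})'(t)+\frac{a(y)}{1+a(y)t}\Big\}.$$

Centre $B$ at a point where $e^Tx\ne0$ and $f'_{\theta_0^TX}(t)\ne0$, and take $B$ and $a$ small. The last display then has constant sign on the support of $w$, so the limit is non-zero and (1) fails. Bias of this order is familiar from entropy estimation (Joe 1989).

## 5 Appendix A - Proofs of the Theorems

Throughout, $n$ is large and points $z$ range over a fixed ball containing $\mathbb S$ and the support of $P$. Constants $C$ do not depend on $n$, $\theta$ or $z$. We write $\mu g=\int g\,d\mu$, and $P_n$ for the empirical measure. Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, trivial for $i\le0$.

Besides the ergodic theorem and Bernstein's inequality for independent variables, we use two results of Ibragimov (1962). The first is that, for bounded $g$,

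$$|\operatorname{Cov}\{g(Z_1),g(Z_{1+l})\}|\le4\alpha_l\|g\|_\infty^2.\tag{3}$$

The second is that, if $g$ is bounded and $\sum\alpha_l<\infty$, then $\sqrt n(P_n-P)g$ converges in law to a centred normal variable, possibly degenerate, whose variance is the limit of the variances. Both cases of (B1) give $\alpha_l=O(l^{-\eta})$.

We handle the two kernel estimators in (2) together. Put $h=h_x$ and consider the cases

$$\begin{aligned}&\text{joint:}&&u_\theta(z)=(y,\theta^Tx),&&v=h_yh_x,&&k(a)=v^{-1}K(a_1/h_y)K(a_2/h_x);\\&\text{marginal:}&&u_\theta(z)=\theta^Tx,&&v=h_x,&&k(a)=v^{-1}K(a/h_x).\end{aligned}$$

In either case let $f_\theta$ be the density of $u_\theta(Z)$. Write $k(z,z')=k(u_\theta(z)-u_\theta(z'))$ and $f^\mu(z)=\mu k(z,\cdot)$. Closeness of two points is recorded by

$$\chi(z,z')=\big(3-|y-y'|/h_y\big)_+\big(3-|\theta^T(x-x')|/h\big)_+,$$

with the first factor omitted in the marginal case. Then

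$$|k(z,z')|+h\|\nabla k(z,z')\|\le C\chi(z,z')/v,\qquad P\chi(\cdot,z)\le Cv.\tag{4}$$

Set $m=\lceil(nh_yh_x)^{1/4}\rceil$ and $\varepsilon=\ln n/\sqrt{nv}$. By (B3), $nh_yh_x\ge n^{4/(\eta+1)}$, so

$$m^{\eta+1}\ge n,\qquad m\ln n\le\sqrt{nv},\qquad\varepsilon\to0.\tag{5}$$

Let $\varphi$ be smooth and compactly supported, and equal to $\log$ on a neighbourhood of $\{f_\theta(u_\theta(z)):\theta\in\Theta,\ z\in\mathbb S\}$. The leave-one-out estimate at $Z_i$ equals $\{nf^{P_n}(Z_i)-k(0)\}/(n-1)$. We therefore define

$$\varphi_n(s)=\varphi\Big(\frac{ns-k(0)}{n-1}\Big),\qquad F(\mu)=\mu\{w\,\varphi_n(f^\mu)\}.$$

Since $k(0)/n\to0$, $\varphi_n\to\varphi$ uniformly with all derivatives. Differentiating in $\mu$, in the directions of the point masses at $z$ and $z'$, gives

$$F'(\mu;z)=w(z)\varphi_n(f^\mu(z))+\mu\{w\varphi_n'(f^\mu)k(\cdot,z)\},\tag{6}$$

$$\begin{aligned}F''(\mu;z,z')={}&\{w(z)\varphi_n'(f^\mu(z))+w(z')\varphi_n'(f^\mu(z'))\}\,k(z,z')\\&+\mu\{w\varphi_n''(f^\mu)k(\cdot,z)k(\cdot,z')\}.\end{aligned}\tag{7}$$

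Finally, let $\Gamma$ consist of the coordinates of the functions

$$\chi(\cdot,z),\qquad vk(\cdot,z),\qquad vh\nabla k(\cdot,z),\qquad vh\nabla\{w\varphi_n'(f^P)k(\cdot,z)\},$$

as $\theta$ and $z$ vary. Let $\mathcal C$ be the convex set of probability measures on the ball with $\sup_{\gamma\in\Gamma}|\mu\gamma-P\gamma|\le v\varepsilon$. Define the decreasing events

$$A_i=\Big\{\max_{r\le i}\,\sup_{\gamma\in\Gamma}\Big|\sum_{j\le r}\{\gamma(Z_j)-P\gamma\}\Big|\le nv\varepsilon/4\Big\}\in\mathcal F_i.$$

**Proof of Theorem 1.** By Lemma 5, $P(A_n)\to1$. On $A_n$ we have $|f^{P_n}-f^P|\le\varepsilon$. By Lemma 3 the leave-one-out estimates then equal $f_\theta(u_\theta(Z_i))+o(1)$, uniformly in $i$ and $\theta$. So, with probability tending to one, no observation of positive weight is trimmed and

$$\mathcal L(\theta)=F_{\rm joint}(P_n)-F_{\rm marginal}(P_n)\quad\text{for all }\theta\in\Theta.\tag{8}$$

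Moreover $\mathcal L(\theta)=P_n(w\log f_{Y|\theta^TX})+o_p(1)$ uniformly. The functions averaged here are bounded and equicontinuous in $\theta$. The ergodic theorem therefore gives $\sup_\theta|\mathcal L-\ell|\to_p0$, and (B6) completes the proof. ■

**Proof of Theorem 2.** Let $Z_1^*,\dots,Z_n^*$ be independent with law $P$, and independent of the data. Let $P_n^*$ be their empirical measure. We show that in both cases, uniformly in $\theta$,

$$\text{(a)}\qquad E\nabla F(P_n^*)=\nabla P(w\log f^P)+O\Big(\frac1{nv}\Big),$$

$$\text{(b)}\qquad\nabla F(P_n)=E\nabla F(P_n^*)+(P_n-P)\nabla F'(P;\cdot)+O_p\Big(\frac{(\ln n)^{3/2}}{nh\sqrt v}+\frac m{nh}+\frac1{nv}\Big).$$

*Proof of (a).* Fix $z\in\mathbb S$ and put

$$S=\frac1{n-1}\sum_{j=2}^nk(z,Z_j^*),\qquad S'=S-\frac{k(z,Z_n^*)}{n-1}.$$

By symmetry, $E\nabla\varphi(S)=E\{\varphi'(S)\nabla k(z,Z_n^*)\}$. Condition on $S'=s$. With $s$ held fixed, the expression in braces is the gradient of $H_s(u_\theta(z)-u_\theta(Z_n^*))$, where

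$$H_s(a)=(n-1)\Big\{\varphi\Big(s+\frac{k(a)}{n-1}\Big)-\varphi(s)\Big\}=\varphi'(s)k(a)+O\big(k(a)^2/n\big).$$

Its conditional mean is therefore

$$\int H_s(a)\,\nabla\{f_\theta(u_\theta(z)-a)\}\,da=\varphi'(s)\nabla f^P(z)+O\Big(\frac1{nv}\Big),$$

since the gradient under the integral is bounded by Lemma 3.

Now $ES'=f^P(z)+O(1/n)$ and $\operatorname{Var}S'=O(1/(nv))$. Taylor's formula gives $E\varphi'(S')=1/f^P(z)+O(1/(nv))$. Integrating against $w(z)\,dP(z)$ proves (a).

*Proof of (b).* Put

$$R(\mu)=\nabla F(\mu)-\mu\nabla F'(P;\cdot).$$

We must bound $R(P_n)-ER(P_n^*)$. Regard $R$ as a symmetric function of $n$ points through their empirical measure, and let $E^*$ integrate over the starred variables. For $0\le i<n$ define

$$g_i(z)=nE^*\big\{R(Z_1,\dots,Z_i,z,Z^*_{i+2},\dots,Z_n^*)-R(Z_1,\dots,Z_i,Z^*_{i+1},\dots,Z_n^*)\big\}.$$

Then $g_i$ is $\mathcal F_i$-measurable, $Pg_i=0$, and

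$$R(P_n)-ER(P_n^*)=\frac1n\sum_{i=1}^ng_{i-1}(Z_i).\tag{9}$$

Since $1/h,1/h_y,1/v\le n$, the function $R$ is bounded by $Cn^2$. It is also Lipschitz with constant $Cn^4$ in $\theta$ and in $(z,w(z))$ for each entry $z$.

We claim that on $A_i$, for all $\theta$ and $z$,

$$\|g_i(z)\|\le\frac{C\varepsilon}h,\qquad\|g_i(z)-g_{i-1}(z)\|\le\frac{C\{\chi(Z_i,z)+v\}}{nvh},\tag{10}$$

the second bound being for $i\ge1$.

Let $A_n^*$ be the event $A_n$ for the starred sample. By Lemma 5 its complement has probability $O(n^{-5})$. It contributes $O(n^{-2})$ to the left sides of (10), which is negligible.

On $A_i\cap A_n^*$, the centred sum of any $\gamma\in\Gamma$ over the sample $(Z_1,\dots,Z_i,Z^*_{i+1},\dots,Z_n^*)$ is at most $3nv\varepsilon/4$ in absolute value. The class $\Gamma$ is uniformly bounded and $nv\varepsilon\to\infty$. So the empirical measure of this sample lies in $\mathcal C$, even after two entries are changed arbitrarily. As $\mathcal C$ is convex, Lemma 6 applies to all mixtures of these measures.

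Changing one entry moves mass $1/n$. By (12) it changes $R$ by at most $C\varepsilon/(nh)$, which gives the first bound in (10).

By symmetry, $g_i(z)-g_{i-1}(z)$ is $nE^*$ of a mixed second difference of $R$. In it, entry $i$ moves from $Z_i^*$ to $Z_i$ and entry $i+1$ moves from $Z^*_{i+1}$ to $z$. The linear part of $R$ cancels, and by (13) the difference is at most

$$\frac C{n^2vh}\big\{\chi(Z_i,z)+\chi(Z_i,Z^*_{i+1})+\chi(Z_i^*,z)+\chi(Z_i^*,Z^*_{i+1})\big\}.$$

Taking $E^*$ and using (4) gives the second bound.

Now divide time into blocks of length $m$, and let $i^-=\max\{(\lceil i/m\rceil-2)m,0\}$. Replace $g_{i-1}$ by $g_{i^-}$ in (9). On $A_n$, by (10) and Lemma 5(iii), the error is uniformly at most

$$\frac C{n^2vh}\,\sup_\theta\sum_{l=1}^{2m}\sum_{i=1}^n\{\chi(Z_i,Z_{i+l})+v\}=O_p\Big(\frac m{nh}+\frac1{nv}\Big).$$

For the remaining sum, apply Lemma 4 with $l=0$ to the coordinates of $(h/\varepsilon)g_{i^-}\mathbf 1_{A_{i^-}}$. These functions are centred, bounded by (10), and Lipschitz with constant $Cn^6$. By (3) we may take $\sigma=C$. The indicators all equal one on $A_n$, so

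$$\sup_\theta\Big\|\frac1n\sum_{i=1}^ng_{i^-}(Z_i)\Big\|=O_p\Big(\frac\varepsilon h\sqrt{\frac{\ln n}n}\Big)=O_p\Big(\frac{(\ln n)^{3/2}}{nh\sqrt v}\Big).$$

This proves (b).

*Conclusion.* Put $r_n=(n^2h_yh_x^3)^{-1/2}$ and $\rho_n=r_n(\ln n)^{3/2}+(nh_yh_x)^{-1}$. Note that

$$\frac m{nh}\le2\big(r_nh_yn^{-1/2}\big)^{1/2}\le r_n+h_yn^{-1/2}.$$

Let $\ell_n(\theta)$ and $\psi_{n,\theta}$ be the differences, joint minus marginal, of $P(w\log f^P)$ and of $F'(P;\cdot)$ respectively. Put $L_n(\theta)=\ell_n(\theta)+(P_n-P)\psi_{n,\theta}$. Then (8), (a) and (b) give

$$\sup_\theta\|\nabla\mathcal L-\nabla L_n\|=O_p(\rho_n)+o_p(n^{-1/2}).\tag{11}$$

By Lemma 3, $\ell_n\to\ell$ and $\psi_{n,\theta}\to\psi_\theta$ uniformly with two derivatives. The ergodic theorem and equicontinuity then give $\sup_\theta\|\nabla^2L_n-\nabla^2\ell\|\to_p0$.

Near $\theta_0$, use the projection onto $\theta_0^\perp$ as coordinates on $\Theta$. Both $\ell$ and $\psi_\theta$ depend only on the direction of $\theta$, so $\Omega$ and $\nabla\psi_{\theta_0}$ are unchanged in these coordinates.

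Let $\theta_n$ maximise the non-random function $\ell_n$. By (B6), $\theta_n\to\theta_0$. Lemma 3 gives $0=\nabla\ell_n(\theta_n)=\nabla\ell(\theta_n)+O(h_y^p+h_x^p)$, and hence $\theta_n-\theta_0=O(h_y^p+h_x^p)$.

By Theorem 1, $\nabla\mathcal L(\widehat\theta)=0$ with probability tending to one. Expanding $\nabla L_n$ about $\theta_n$ and using (11), we obtain

$$\{\Omega+o_p(1)\}(\widehat\theta-\theta_n)=(P_n-P)\nabla\psi_{n,\theta_n}+O_p(\rho_n)+o_p(n^{-1/2}).$$

Since $\|\nabla\psi_{n,\theta_n}-\nabla\psi_{\theta_0}\|_\infty\to0$, inequality (3) lets us replace $\nabla\psi_{n,\theta_n}$ by $\nabla\psi_{\theta_0}$ at a cost of $o_p(n^{-1/2})$. Also $P\nabla\psi_{\theta_0}=0$, because $P\psi_\theta=\ell(\theta)$. Returning to $\mathbb R^d$ changes $\widehat\theta-\theta_n$ by $o_p(\|\widehat\theta-\theta_n\|)$. This proves the representation. Ibragimov's central limit theorem and the Cramér–Wold device give the limit of $W_n$. ■

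## 6 Appendix B - Technical Lemmas

Conditions (B1)–(B5) and the notation of Appendix A remain in force. The first lemma is the usual bias calculation.

**Lemma 3** *The function $f_\theta(u)$ is twice continuously differentiable in $(\theta,u)$. Uniformly in $(\theta,z)$, and with two derivatives in $\theta$,*

$$f^P(z)\to f_\theta(u_\theta(z)),\qquad F'(P;z)\to w(z)\log f_\theta(u_\theta(z))+E\{w(Z)\mid u_\theta(Z)=u_\theta(z)\}.$$

*The limits and these derivatives are bounded and equicontinuous in $\theta$. For $f^P$ and $\nabla f^P$ the error is $O(h_y^p+h_x^p)$.*

**Proof.** For a smooth test function $\xi$, differentiate $E\xi(u_\theta(Z))=\int\xi f_\theta$ and integrate by parts in the index coordinate $t$. At fixed $u$ this gives

$$\nabla f_\theta=-\partial_t\{f_\theta E(X|u)\},\qquad\nabla^2f_\theta=\partial_t^2\{f_\theta E(XX^T|u)\}$$

(compare Rosemarin 2012, Lemma 4). The identities hold as distributions, and hence classically, because the right sides are continuous. The same argument applies to $q_\theta=f_\theta E(w|u)$.

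By (B4), integrated over $y$ in the marginal case, $f_\theta$ and $q_\theta$ are thus $C^2$ in $(\theta,u)$. They have bounded support in $u$. Moreover $f_\theta$ and its first derivatives have $p$ bounded derivatives in $u$. Now

$$f^P=(k*f_\theta)\circ u_\theta,\qquad F'(P;\cdot)=w\varphi_n(f^P)+\big[k*\{q_\theta\varphi_n'(k*f_\theta)\}\big]\circ u_\theta.$$

Convolution with $k$ is an approximate identity that commutes with differentiation, and $q_\theta\varphi'(f_\theta)=E(w|u)$. This gives the limits and their continuity. The rate follows from Taylor's formula and the vanishing moments of $K$. ■

Call a function of points $z$ *regular* if it is bounded by $C$ and is Lipschitz with constant $Cn^6$ in the vectors $(z,w(z))$. If it has a parameter $\tau$, ranging over a fixed bounded subset of a Euclidean space, we require the same Lipschitz bound in $\tau$.

**Lemma 4** *Fix $0\le l\le2m$. For each $j\ge1$, let $\gamma_j^\tau(z,z')$ be an $\mathcal F_{(j-2)m}$-measurable random regular function. Suppose that every realisation $\gamma$ satisfies $E\gamma(Z_1,Z_{1+l})=0$ and $\operatorname{Var}\sum_{i=1}^m\gamma(Z_i,Z_{i+l})\le m\sigma^2$. Then*

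$$E\sup_\tau\max_{r\le n}\Big|\sum_{i\le r}\gamma^\tau_{\lceil i/m\rceil}(Z_i,Z_{i+l})\Big|\le C\big(\sigma\sqrt{n\ln n}+m\ln n\big).$$

**Proof.** Take four observations at times beyond $r+m$. Let $\Delta$ be the supremum of $|E(g|\mathcal F_r)-Eg|$ over regular functions $g$ of them, computed from a regular conditional law. We first show that $E\Delta\le Cm/n$.

Under (B1)(i), $E\Delta\le C\beta_m\le Cm/n$ by (5).

Under (B1)(ii), cover the range of the four vectors $(z,w(z))$ by $O(n^{28(d+2)})$ disjoint cubes of side $n^{-7}$. Each $g$ is within $C/n$ of a function that is constant on cubes. Each cube $Q$ satisfies $E|P(Q|\mathcal F_r)-P(Q)|\le2\alpha_m$, and $\alpha_m\le Cn^{-30(d+2)}$ by (5). Hence $E\Delta\le C/n$.

At a cost of $Cm$, restrict $\tau$ to an $n^{-7}$-net of polynomial size and sum over complete blocks only. Let $\xi_j$ be the sum over block $j$. It is $\mathcal F_{(j+2)m}$-measurable, so we treat the four residue classes of $j$ modulo 4 separately. Write $E_j=E(\cdot|\mathcal F_{(j-2)m})$.

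A product of two regular functions is regular, with a larger constant. Apply the bound on $\Delta$ to each term of $\xi_j$ and of $\xi_j^2$. This gives variables $D$ and $V$, not depending on $\tau$, such that

$$\sum_j|E_j\xi_j|\le D,\qquad\sum_jE_j\xi_j^2\le V,\qquad ED\le Cm,\qquad EV\le n\sigma^2+Cm^2.$$

Within a residue class, the partial sums $M_J$ of $\xi_j-E_j\xi_j$ form a martingale with increments bounded by $Cm$. Let $\langle M\rangle_J\le V$ be the sum of its conditional variances, and let $0<\lambda\le1/(Cm)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$E\exp(\pm\lambda M_J-\lambda^2\langle M\rangle_J)\le1.$$

Sum over the signs, $J$ and the net, and apply Jensen's inequality. This gives

$$E\max_{\tau,J}|M_J|\le\lambda EV+C\lambda^{-1}\ln n.$$

Take $\lambda=\min\{1/(Cm),\ \sigma^{-1}\sqrt{\ln n/n}\}$ and add $ED$. ■

**Lemma 5** *(i) $P(A_n)\to1$. (ii) For independent observations, $P(A_n)=1-O(n^{-5})$. (iii) We have*

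$$E\sup_\theta\sum_{l=1}^{2m}\sum_{i=1}^n\chi(Z_i,Z_{i+l})\le C(nmv+nh),$$

*where the term $nh$ can be omitted if $j^*=1$.*

**Proof.** Each $\gamma\in\Gamma$ is regular with parameter $(\theta,z)$. By (4) and Lemma 3, $|\gamma|\le C\chi(\cdot,z)$, so its autocovariances are at most $Cv$ in absolute value. At lags $l\ge j^*$, (B5) and (3) improve this to $C\min(v^2,\alpha_l)\le Cv\alpha_l^{1/2}$, which is summable. Lemma 4 therefore applies to $\gamma-P\gamma$ with $\sigma^2=Cv$. By (5) its bound is $C\sqrt{nv\ln n}=o(nv\varepsilon)$, and Markov's inequality gives (i).

For independent observations, Bernstein's inequality bounds the probability that a given centred partial sum exceeds $x$ in absolute value by $2\exp[-x^2/\{C(nv+x)\}]$. At $x=nv\varepsilon/8$ this is at most $2\exp\{-(\ln n)^2/C\}$. A union bound over $r\le n$ and a net of polynomial size gives (ii).

For (iii), put $\pi_l=\sup_\theta E\chi(Z_1,Z_{1+l})$. By (B5), $\pi_l\le Cv$ for $l\ge j^*$ and $\pi_l\le Ch$ otherwise. Apply Lemma 4 to $\chi-E\chi$, with the trivial bound $\sigma^2=Cm\pi_l$. Then

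$$E\sup_\theta\sum_{i=1}^n\chi(Z_i,Z_{i+l})\le n\pi_l+C\big(\sqrt{n\pi_lm\ln n}+m\ln n\big)\le C(n\pi_l+m\ln n).$$

Sum over $l$, using $m\ln n\le nv$. ■

The last lemma is deterministic.

**Lemma 6** *For $\mu\in\mathcal C$ and all $\theta,z,z'$,*

$$\|\nabla F'(\mu;z)-\nabla F'(P;z)\|\le C\varepsilon/h,\tag{12}$$

$$\|\nabla F''(\mu;z,z')\|\le C\chi(z,z')/(vh).\tag{13}$$

**Proof.** The first three types of function in $\Gamma$ give

$$\mu\chi(\cdot,z)\le Cv,\qquad|f^\mu-f^P|+h\|\nabla f^\mu-\nabla f^P\|\le C\varepsilon.$$

Hence $\|\nabla f^\mu\|\le C/h$. For $j=0,1$, the function $D_j=\varphi_n^{(j)}(f^\mu)-\varphi_n^{(j)}(f^P)$ satisfies $|D_j|+h\|\nabla D_j\|\le C\varepsilon$.

By (6), the difference in (12) equals

$$w(z)\nabla D_0(z)+\mu\big[w\nabla\{D_1k(\cdot,z)\}\big]+(\mu-P)\nabla\{w\varphi_n'(f^P)k(\cdot,z)\}.$$

The first term is $O(\varepsilon/h)$. By (4), the second is at most $C\varepsilon(vh)^{-1}\mu\chi(\cdot,z)=O(\varepsilon/h)$. The third is $O(\varepsilon/h)$ by the fourth type of function in $\Gamma$.

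In (7), the gradient of the first term obeys (13) by (4). The gradient of the second vanishes unless the supports of $k(\cdot,z)$ and $k(\cdot,z')$ meet, in which case $\chi(z,z')\ge1$. It is at most $C(v^2h)^{-1}\mu\chi(\cdot,z)\le C/(vh)$. ■
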